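# Deep, Plain and Not Enough: Relative Positional Encoding Survives Depth Unless Attention Is Kernelized

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative positional encoding (RPE) adds a Toeplitz bias to the attention scores. Luo et al. showed that one dot-product head cannot reproduce this bias, and went on to combine RPE with kernelized attention. We ask whether their separation persists when the competitor is an entire deep Transformer without the bias. The answer depends on kernelization. We measure the size of a Transformer by the sum of its head dimensions over all layers. Every kernelized head with RPE is computed exactly by two layers whose size is independent of the sequence length $n$. In contrast, our main theorem shows that for almost every bias, exactly computing one softmax head with RPE requires size $\Omega(n^{1/8})$. The bound holds at any depth, with bidirectional attention, infinite precision, and arbitrarily large position-dependent feed-forward networks built from analytic maps and ReLUs. Size $\mathcal O(\sqrt n)$ suffices, so the cost of removing RPE is polynomial. The proof uses Ax's theorem on exponentials to extract a short simultaneous-message protocol from an arbitrary deep network.

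## 1 Introduction

Relative positional encoding [16, 13] lets the score between positions $i$ and $j$ depend on a learned number $b_{j-i}$. Luo et al. [10, Proposition 1] proved that this adds expressive power: if $n>d+1$, some attention matrix with RPE is not produced by any dot-product head of dimension $d$. This motivates their architecture, which combines RPE with kernelized attention and evaluates the result by the Fast Fourier Transform.

Related work falls into three groups. The first moves the bias into the queries and keys of the same head, by random features [9] or low-rank factorization [17]. The second gives constructions for deep networks. These can approximate continuous functions [18], recover positions and distances [7], and simulate parallel algorithms [15]. The third proves lower bounds. Communication arguments apply to one layer [14] and to several causal layers of finite precision [5]. Kozachinskiy et al. [8] obtain multi-layer bounds at infinite precision for recurrent models and masked linear attention, and note that softmax Transformers are not covered.

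However, none of these results tells us whether *the rest of the network* can replace the bias. The rank argument of [10] concerns a single score matrix. Counting parameters does not help, because the $2n-1$ biases fit into absolute position vectors of dimension two. A deep network might store them there and apply them in a later layer.

In this paper, we show that such a replacement is possible for the kernelized head of [10]. Two layers without RPE compute it exactly, with size independent of $n$. Our main result is that softmax attention behaves differently. For almost every bias, a Transformer without RPE needs size $\Omega(n^{1/8})$ to compute a single softmax head with RPE, however its layers are arranged. In particular, polylogarithmic width requires polynomial depth. The advantage of RPE therefore survives depth for softmax attention, and kernelization removes it.

The difficulty is that a deep network need not resemble the head it computes. We prove that in one respect it must. For most pairs $(i,j)$, the bias $b_{j-i}$ can be recovered from a short list of numbers assigned to $i$ and a short list assigned to $j$. This is impossible for a generic Toeplitz matrix. Like the proposition it extends, our theorem concerns exact representation, and Section 4 shows that this condition cannot simply be dropped.

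## 2 Preliminary

### 2.1 Attention with RPE and its Kernelized Form

Position $i\in[n]$ holds an input $x_i=(q_i,k_i,v_i)$. Given $b\in\mathbb R^{2n-1}$, write $c_\sigma=\exp(b_\sigma)$. The *softmax head with RPE* is

$$
z_i=\sum_{j=1}^n A_{ij}v_j,\qquad A_{ij}=\frac{c_{j-i}\exp(q_ik_j)}{Z_i^*},\qquad Z^*_i=\sum_{j=1}^n c_{j-i}\exp(q_ik_j). \tag{1}
$$

We take $q_i,k_i,v_i$ to be scalars here. Heads of larger dimension contain this case, so the lower bound applies to them as well.

For vectors $q_i,k_i,v_i\in\mathbb R^d$ and a feature map $\phi:\mathbb R^d\to\mathbb R^m$, the *kernelized head with RPE* is

$$
z_i=\frac{\phi(q_i)\sum_j c_{j-i}\,\phi(k_j)^\top v_j}{\phi(q_i)\sum_j c_{j-i}\,\phi(k_j)^\top}. \tag{2}
$$

We assume that $\phi$ is a composition of analytic maps and ReLUs, and consider inputs with nonzero denominators. This includes the normalized positive random features of [10].

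### 2.2 Plain Transformers

A *plain Transformer* has heads $h=1,\dots,H$, arranged in any number of layers. Head $h$ has dimension $d_h\ge1$. At position $s$ it computes

$$
(Q_s^h,K_s^h,V_s^h)=f_s^h\big(x_s,\ (O_s^{h'})_{h'\text{ in earlier layers}}\big)\in(\mathbb R^{d_h})^3,
$$

$$
O_s^h=\frac1{Z_s^h}\sum_t\exp(Q_s^h\cdot K_t^h)\,V_t^h,\qquad Z_s^h=\sum_t\exp(Q_s^h\cdot K_t^h).
$$

The index $t$ ranges over all positions, or over a nonempty set specified by a fixed mask. The output at $s$ is $f_s^{\rm out}(x_s,O_s^1,\dots,O_s^H)$. We call an unmasked triple $e=(h,s,t)$ an *edge*, with *endpoints* $s,t$ and *score* $a_e=Q_s^h\cdot K_t^h$.

The *size* of the network is $P=\sum_h d_h\geq 1$. A standard Transformer with $L$ layers and hidden dimension $w$ has $P=Lw$.

As in [15], computation within a position is free. Each map $f$ is any finite composition of real-analytic maps and ReLUs, and may depend on $s$, $n$ and $b$ in any way. The model therefore covers residual connections, layer normalization, GELU networks, and absolute and rotary position encodings.

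Every nonempty open set of inputs contains a ball on which each ReLU acts as the identity or as zero. To find one, process the ReLUs in order and shrink the set each time. In lower bounds we may thus assume that all maps $f$ are analytic.

## 3 Replacing RPE with Depth

We first treat the kernelized head, then state the lower bound for the softmax head and describe its four steps. All proofs are in Appendix A.

### 3.1 Two Plain Layers Compute Kernelized Attention with RPE

A Toeplitz matrix factors through two Vandermonde matrices. This is classical, and Qin and Zhong [12] use a Vandermonde system to turn Toeplitz layers into recurrences. With positive nodes, each factor is an attention matrix up to row scaling.

**Lemma 1.** *For any real numbers $(c_\sigma)_{|\sigma|<n}$, two plain layers of total size $4r$ map vectors $y_1,\dots,y_n\in\mathbb R^r$ to $\big(\sum_j c_{j-i}y_j\big)_{i=1}^n$.*

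**Proposition 2.** *For every $b$, the kernelized head (2) is computed exactly by a two-layer plain Transformer of size $4m(d+1)$. For almost every $b$, a one-layer plain Transformer computing it needs size $\Omega(\sqrt n)$.*

Throughout, "almost every" refers to Lebesgue measure on $\mathbb R^{2n-1}$.

### 3.2 Softmax Attention with RPE Needs Polynomial Size at Every Depth

The construction above needs a kernel with finitely many features. Our main theorem rules out every small construction for the exponential kernel.

**Theorem 3 (Main).** *There is an absolute constant $c>0$ such that, for every $n$ and almost every $b$, every plain Transformer that agrees with the softmax head (1) on a nonempty open subset of $\mathbb R^{3n}$ has size*

$$P\ge c\,n^{1/8}.$$

The network is chosen after $b$, and every position may know all of $b$. The open set may be arbitrarily small, so the theorem does not rely on large scores or sharp attention.

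Depth does give a polynomial saving over the dimension $n-1$ that a single head requires in [10]. The next construction uses the grid partition familiar from parallel joins [1].

**Proposition 4.** *For every $b$, a four-layer plain Transformer of size at most $40\lceil\sqrt n\rceil$ computes (1) on all of $\mathbb R^{3n}$.*

### 3.3 Exact Computation Forces the Bias to Be Stored Locally

Suppose a network of size $P$ computes (1) on a ball $U$ where all its maps are analytic. Let $\mathbb K$ be the field of quotients of real-analytic functions on $U$. Transcendence degrees are over $\mathbb R$ unless stated otherwise.

Let $\Gamma$ be the additive group of functions generated by the constants, the scores $a_e$ and the products $q_ik_j$. Then $\Gamma/\mathbb R$ is free abelian of finite rank. For a subgroup $\mathbb R\subseteq\Lambda\subseteq\Gamma$, we write $\operatorname{rk}\Lambda$ for the rank of $\Lambda/\mathbb R$. We use the following consequence of [2, Theorem 3].

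**Ax's theorem.** *If $\alpha_1,\dots,\alpha_\rho$ are analytic on $U$ and no nontrivial rational combination of them is constant, then $\mathbb R(\alpha_1,\dots,\alpha_\rho,\exp\alpha_1,\dots,\exp\alpha_\rho)$ has transcendence degree at least $\rho$.*

Differential algebra was used earlier for lower bounds on circuits with exponential gates [6]. Counting such gates is not enough here, since one plain head already has as many exponentials as the target. We need to compare their coefficients.

**Eliminating the feed-forward networks.** At first order, all the maps $f$ together contribute only $\mathcal O(nP^2)$ quantities. Eliminating these leaves a family of linear identities between the exponentials of the target and those of the network.

**Lemma 5.** *Assume $1000P^2\le n$. There are lists $\theta_1,\dots,\theta_n$, each containing at most $12000P^3$ elements of $\mathbb K$, and coefficients $w_{ij},w_e\in\mathbb K$ such that*

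$$
\sum_{i,j}c_{j-i}\,w_{ij}\exp(q_ik_j)\,\xi(q_ik_j)=\sum_e w_e\exp(a_e)\,\xi(a_e) \tag{3}
$$

*for every homomorphism $\xi:\Gamma/\mathbb R\to\mathbb K$. Moreover:*

1. *For $e=(h,s,t)$, both $a_e$ and $w_e$ are rational expressions over $\mathbb Q$ in $\theta_s,\theta_t$, whose only denominator is $Z_s^h$.*
2. *The list $\theta_i$ contains $q_i$, $k_i$ and every $w_{ij}$, and $w_{ij}=0$ for at most $n^2/20$ pairs.*

**Matching the exponentials.** The exponentials need not be linearly independent over the coefficients in (3), so we cannot equate terms directly. The next lemma shows that we can do so for most terms, after identifying scores modulo a small subgroup. Its proof uses valuations in the manner of Bieri and Groves [4].

**Lemma 6.** *Let $\mathbb R\subseteq F\subseteq\mathbb K$ be a field of transcendence degree at most $T$. Let $a_1,\dots,a_N\in F$ be analytic functions that, together with $\mathbb R$, generate $\Gamma$. Suppose $w_1,\dots,w_N\in F$ satisfy*

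$$\sum_\nu w_\nu\exp(a_\nu)\,\xi(a_\nu)=0$$

*for every homomorphism $\xi:\Gamma/\mathbb R\to\mathbb Q$. For each integer $M\ge1$ there is a subgroup $\mathbb R\subseteq\Lambda\subseteq\Gamma$ with $\operatorname{rk}\Lambda\le MT$ such that the cosets $\chi\in\Gamma/\Lambda$ with*

$$\sum_{\nu:\,a_\nu\in\chi}w_\nu\exp(a_\nu)\ne0$$

*generate a group of rank at most $N/M$.*

**Locating the matched edges.** Intuitively, an edge whose score matches $q_ik_j$ must join positions that hold $q_i$ or $k_j$, and few positions can hold a typical input. The following statement makes this precise, even when positions hold nonlinear mixtures of all the inputs.

**Lemma 7.** *Let $\mathbb R\subseteq\Lambda\subseteq\Gamma$, and let $S_{ij}$ be the set of endpoints of edges $e$ with $a_e-q_ik_j\in\Lambda$. There are sets $R_1,\dots,R_n,C_1,\dots,C_n\subseteq[n]$, each of size at most $300P$, such that $S_{ij}\subseteq R_i\cup C_j$ for all but*

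$$n^2/10+2700P\,(\operatorname{rk}\Lambda+2nP)$$

*pairs $(i,j)$.*

**Counting on a small submatrix.** These lemmas express $c_{j-i}$ through one message for $i$ and one for $j$. The last step is a real-valued version of the square-root lower bound for simultaneous messages [11, 3]. An *elementary expression* is built from variables and rational constants using $+,-,\times,\div$ and $\exp$.

**Lemma 8.** *Almost every $b$ has the following property. If there are vectors $\mu_i,\nu_j\in\mathbb R^\ell$ and elementary expressions $\Phi_{ij}$ such that $c_{j-i}=\Phi_{ij}(\mu_i,\nu_j)$ for at least $3n^2/4$ pairs, then $\ell\ge\frac38\lfloor\sqrt n\rfloor$.*

Our messages consist of $\mathcal O(P)$ lists of length $\mathcal O(P^3)$. Hence $P^4=\Omega(\sqrt n)$, which is Theorem 3.

## 4 More Analyses

**The role of exactness.** Suppose $|q_i|,|k_j|\le1$ and $0<\varepsilon\le1/2$. A Taylor polynomial of degree $\mathcal O(\log(1/\varepsilon))$ approximates $\exp(q_ik_j)$ with relative error $\varepsilon/4$. It is a kernel with features $x^r/\sqrt{r!}$, and it changes each attention row by at most $\varepsilon$ in $\ell_1$. By Proposition 2, two plain layers of size $\mathcal O(\log(1/\varepsilon))$ reach this accuracy. Theorem 3 therefore has no fixed-error analogue for bounded scalar inputs in our model. The construction in Lemma 1 is badly conditioned, so this observation makes no claim about finite precision.

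**Which biases are covered.** Theorem 3 holds with probability one when $b$ is drawn from any density. This matches the parametrization of [10], with one free scalar per offset. The theorem does not name an explicit hard bias, and it does not cover tied or bucketed tables. It also uses real inputs, so it does not settle the corresponding questions for discrete tasks [8].

## 5 Conclusion

We asked whether a deep Transformer can replace relative positional encoding. For kernelized attention, two layers of size independent of $n$ do so exactly. For softmax attention with a generic bias, the least size lies between $\Omega(n^{1/8})$ and $\mathcal O(n^{1/2})$ when depth is unrestricted. The correct exponent remains open, as does approximation with large scores and bounded precision.

## A Proofs

We use the following formula twice. For a directional derivative $D$ in the inputs, and edges $e=(h,s,t)$,

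$$
DO_s^h=\sum_t\exp(a_e)\,u_e(D),\qquad
u_e(D)=\frac{DV_t^h+(V_t^h-O_s^h)\,\big(DQ_s^h\cdot K_t^h+Q_s^h\cdot DK_t^h\big)}{Z_s^h}. \tag{4}
$$

### A.1 Proof of Lemma 1

The matrix $(\exp(\nu\sigma))$, with $|\sigma|<n$ and $1\le\nu\le2n$, is a rescaled Vandermonde matrix of rank $2n-1$. Hence $c_\sigma=\sum_\nu\gamma_\nu\exp(\nu\sigma)$ for some reals $\gamma_\nu$.

Position $s$ is responsible for $\nu=s$ and $\nu=n+s$, with one head for each in both layers. In the first layer, use query $\nu$, key $j$ and value $y_j$. The normalizer is a known constant, so position $s$ obtains $Y_\nu=\sum_j\exp(\nu j)y_j$.

In the second layer, use query $-i$, key $\nu$ and value $\gamma_\nu Y_\nu$. Multiplying by the known normalizers and adding the two heads gives

$$\sum_\nu\gamma_\nu\exp(-\nu i)Y_\nu=\sum_jc_{j-i}y_j.$$

After padding queries and keys with zeros, there are four heads of dimension $r$. ∎

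### A.2 Proof of Proposition 2

Apply Lemma 1 to the $m(d+1)$ entries of $\phi(k_j)^\top(v_j,1)$. The remaining operations in (2) take place within position $i$.

For the one-layer bound, fix all queries to one vector and all keys to one vector, with nonzero kernel value. Keep one value coordinate. The kernel cancels, and $\partial z_i/\partial v_j=c_{j-i}/\sum_t c_{t-i}$.

In a one-layer network with $i\ne j$ and $D=\partial/\partial v_j$, we have $DQ_i^h=0$, and only the edges $(h,i,j)$ contribute to (4) at position $i$. Thus $c_{j-i}$ is an elementary expression in

$$
\mu_i=\Big(\sum_tc_{t-i},\ \big(Q_i^h,O_i^h,Z_i^h,\partial f_i^{\rm out}/\partial O_i^h\big)_h\Big),\qquad
\nu_j=\big(K_j^h,V_j^h,DK_j^h,DV_j^h\big)_h,
$$

evaluated at a point near which the network is analytic. Both vectors have length at most $4P+1$. For $n\ge4$, Lemma 8 gives $P=\Omega(\sqrt n)$. ∎

### A.3 Proof of Theorem 3

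Let $b$ have the property in Lemma 8. Suppose a network of size $P<cn^{1/8}$ computes (1) on an open set, where $c$ is a small absolute constant. Shrink the set to a ball $U$ as in Section 2.2. We have $1000P^2\le n$, so Lemma 5 applies.

Let $F=\mathbb R(\theta_1,\dots,\theta_n)$. Its transcendence degree is at most $T=12000nP^3$, and it contains all scores and coefficients in (3). That identity has $N\le n^2(1+H)\le2n^2P$ terms. Move them to one side and apply Lemma 6 with $M=40P$. We obtain a subgroup $\Lambda$ with $\operatorname{rk}\Lambda=\mathcal O(nP^4)$, and the cosets with nonzero sum generate a group of rank at most $n^2/20$.

The $n^2$ functions $q_ik_j$ are linearly independent modulo constants. This has two consequences.

- At most $\operatorname{rk}\Lambda+n^2/20$ of them lie in cosets with nonzero sum.
- At most $2\operatorname{rk}\Lambda$ of them share a coset with another. Indeed, a coset containing $r\ge2$ of them gives $r-1\ge r/2$ differences in $\Lambda$, and the differences from all these cosets are jointly independent.

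Discard these pairs, the pairs with $w_{ij}=0$, and the exceptions in Lemma 7. The number discarded is at most

$$\frac{n^2}{20}+\frac{n^2}{20}+\frac{n^2}{10}+\mathcal O(nP^5)\le\frac{n^2}4$$

when $c$ is small. For each remaining pair, the vanishing of its coset sum gives

$$
c_{j-i}=\frac{\exp(-q_ik_j)}{w_{ij}}\sum_{e:\ a_e-q_ik_j\in\Lambda}w_e\exp(a_e). \tag{5}
$$

Every edge in this sum has both endpoints in $R_i\cup C_j$.

Choose a point of $U$ where all entries of all lists $\theta_s$ are defined and no nonzero $w_{ij}$ vanishes. Such a point exists because a finite product of nonzero analytic functions on $U$ is nonzero. At this point, let $\mu_i$ collect the values of $\theta_s$ for $s\in R_i\cup\{i\}$, and let $\nu_j$ collect those for $s\in C_j\cup\{j\}$. Pad them to the common length $\ell=(300P+1)\cdot12000P^3$.

By Lemma 5, the right side of (5) is an elementary expression in $\mu_i,\nu_j$. Lemma 8 gives $\ell\ge\frac38\lfloor\sqrt n\rfloor$. For small $c$ this contradicts $P<cn^{1/8}$. ∎

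### A.4 Proof of Proposition 4

Put $g=\lceil\sqrt n\rceil\le n$. By Lemma 1, shifting one scalar channel by a fixed offset costs size $4$ and two layers. Different shifts can run in parallel.

In the first two layers, position $s$ collects $q_i$ for all $|i-s|<g$, and $(k_j,v_j)$ for all $j\equiv s\pmod g$. This takes at most $6g$ scalar shifts. For each such $i$, position $s$ then computes

$$\sum_{j\equiv s\ (\mathrm{mod}\ g)}c_{j-i}\exp(q_ik_j)\,(v_j,1).$$

The next two layers return this pair of numbers to position $i$, using at most $4g$ scalar shifts. Position $i$ adds the pairs from a fixed window of $g$ consecutive positions containing $i$. The window contains each residue once, so the result is $(Z_i^*z_i,Z_i^*)$. One division gives $z_i$. ∎

### A.5 Proof of Lemma 5

**Step 1: many derivations.** Let $F_0\subseteq\mathbb K$ be generated over $\mathbb R$ by:

- the inputs and the normalizers $Z_i^*$;
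- all coordinates of $Q_s^h,K_s^h,V_s^h,O_s^h$, and all $Z_s^h$;
- all first partial derivatives of the maps $f$, evaluated at the arguments they receive in the network.

Each position contributes at most $4+5P+(3P+1)(P+3)\le25P^2$ generators. Also $\Gamma\subseteq F_0$.

Put $\rho=\operatorname{rk}\Gamma$ and $F_1=F_0(\exp\Gamma)$, a finitely generated extension of $F_0$. Apply Ax's theorem to representatives of a basis of $\Gamma/\mathbb R$. It shows that $F_1$ has transcendence degree at least $\rho-25nP^2$ over $F_0$. Since the characteristic is zero, the derivations $\delta:F_1\to\mathbb K$ that vanish on $F_0$ form a $\mathbb K$-vector space of at least this dimension.

Each such derivation defines a homomorphism

$$\xi_\delta(a)=\frac{\delta(\exp a)}{\exp a},\qquad \xi_\delta\in\operatorname{Hom}(\Gamma/\mathbb R,\mathbb K)\cong\mathbb K^\rho.$$

The map $\delta\mapsto\xi_\delta$ is linear and injective. Its image has codimension at most $25nP^2$.

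**Step 2: differentiating the chain rule.** Let $D$ be a real linear combination of the derivatives $\partial/\partial v_j$. The chain rule computes $DQ,DK,DV,DO$ and finally $Dz$ from the constants $Dx$, by a linear recursion over the layers. The steps for the maps $f$ have coefficients in $F_0$. The attention steps are (4), where $u_e(D)$ is linear in $DQ,DK,DV$ with coefficients in $F_0$. In particular, all these derivatives lie in $F_1$.

Consider the same linear recursion over $\mathbb K$, with zero input and an extra source $\sigma_s^h\in\mathbb K^{d_h}$ added to the right side of each attention step. Its output at $i$ has the form

$$\sum_{h,s}G_{is}^h\cdot\sigma_s^h,$$

for vectors $G_{is}^h\in\mathbb K^{d_h}$ that depend only on the network.

Now apply $\delta$ to the original recursion. It vanishes on $Dx$ and on all coefficients in $F_0$, and it sends $\exp(a_e)$ to $\exp(a_e)\xi_\delta(a_e)$. By the product rule, the quantities $\delta DQ,\delta DK,\delta DV,\delta DO$ solve the recursion with sources $\sigma_s^h=\sum_t\exp(a_e)\xi_\delta(a_e)u_e(D)$. Therefore

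$$
\delta(Dz_i)=\sum_{e=(h,s,t)}\exp(a_e)\,\xi_\delta(a_e)\,G_{is}^h\cdot u_e(D). \tag{6}
$$

On the other hand, (1) gives $Dz_i=\sum_jA_{ij}Dv_j$. Since $\delta Z_i^*=0$,

$$
\delta(Dz_i)=\sum_jA_{ij}\,\xi_\delta(q_ik_j)\,Dv_j. \tag{7}
$$

**Step 3: elimination.** Let $\kappa=1000P^2\le n$. Partition $[n]$ into blocks $B_1,\dots,B_\kappa$ of size at most $2n/\kappa$, and put $D_r=\sum_{j\in B_r}\partial/\partial v_j$. Define a $\mathbb K$-linear map $\Psi:\operatorname{Hom}(\Gamma/\mathbb R,\mathbb K)\to\mathbb K^{n\times\kappa}$ by

$$
\Psi(\xi)_{ir}=\sum_{j\in B_r}A_{ij}\,\xi(q_ik_j)-\sum_{e=(h,s,t)}\exp(a_e)\,\xi(a_e)\,G_{is}^h\cdot u_e(D_r).
$$

By (6) and (7), it vanishes on every $\xi_\delta$. Its rank is thus at most $25nP^2$, and the annihilator of its image has codimension at most $25nP^2$.

A subspace of dimension $p$ projects onto some $p$ coordinates, so it contains a vector with at least $p$ nonzero entries. We can therefore choose $\beta\in\mathbb K^{n\times\kappa}$, with at most $25nP^2$ zero entries, such that

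$$\sum_{i,r}\beta_{ir}\Psi(\xi)_{ir}=0\qquad\text{for every }\xi.$$

This is (3), with

$$
w_{ij}=\frac{\beta_{ir}}{Z_i^*}\quad(j\in B_r),\qquad
w_e=\sum_{r=1}^\kappa W_{sr}^h\cdot u_e(D_r),\qquad
W_{sr}^h=\sum_i\beta_{ir}G_{is}^h.
$$

The number of pairs with $w_{ij}=0$ is at most $25nP^2\cdot2n/\kappa=n^2/20$.

Finally, let $\theta_s$ list the following quantities, for all $h$ and $r$:

$$q_s,\ k_s,\ \beta_{sr}/Z_s^*,\quad Q_s^h,\ K_s^h,\ V_s^h,\ O_s^h,\ Z_s^h,\quad D_rQ_s^h,\ D_rK_s^h,\ D_rV_s^h,\ W_{sr}^h.$$

It has at most $2+\kappa+5P+4\kappa P\le12000P^3$ entries. Property 1 follows from (4), and property 2 holds by construction. ∎

### A.6 Proof of Lemma 6

Put $\rho=\operatorname{rk}\Gamma$ and $E=F(\exp\Gamma)$. Since $\Gamma\subseteq F$, Ax's theorem shows that $E$ has transcendence degree at least $\rho$. We construct a chain of subgroups $\mathbb R=\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ of $\Gamma$.

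Given $\Lambda_p$, let $E_p=F(\exp\Lambda_p)$. This field has transcendence degree at most $T+\operatorname{rk}\Lambda_p$. Choose a transcendence basis $y_1,\dots,y_r$ of $E$ over $E_p$ from $\exp\Gamma$. Then

$$r\ge\rho-T-\operatorname{rk}\Lambda_p.$$

Assign rationally independent real weights to $y_1,\dots,y_r$. Giving a polynomial the least weight of its monomials defines a valuation on $E_p(y_1,\dots,y_r)$ that is zero on $E_p^\times$. Extend it to a real valuation $\operatorname{val}$ on the finite extension $E$, and set

$$\Lambda_{p+1}=\{a\in\Gamma:\operatorname{val}(\exp a)=0\}.$$

This group contains $\Lambda_p$ and has two further properties.

(a) It is the kernel of a homomorphism whose image has rank at least $r$. Hence $\operatorname{rk}\Lambda_{p+1}\le\rho-r\le\operatorname{rk}\Lambda_p+T$.

(b) Exponentials from distinct cosets of $\Lambda_{p+1}$ are linearly independent over $E_p$. Indeed, they have distinct valuations, so every nontrivial linear combination has a unique term of least valuation.

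Let $N_p$ be the number of cosets of $\Lambda_p$ that contain some $a_\nu$. These numbers are nonincreasing, and $N_0\le N$. Thus $N_p-N_{p+1}\le N/M$ for some $0\le p<M$. Take $\Lambda=\Lambda_p$. By (a), its rank is at most $MT$.

Choose a representative $a_\chi$ of each of these $N_p$ cosets. By (b), the elements $\exp(a_\chi)$ span an $E_p$-space of dimension at least $N_{p+1}$. Their space of $E_p$-linear relations therefore has dimension at most $N/M$.

Write

$$\sum_{\nu:\,a_\nu\in\chi}w_\nu\exp(a_\nu)=w_\chi\exp(a_\chi),\qquad w_\chi\in E_p.$$

For every homomorphism $\xi:\Gamma/\Lambda\to\mathbb Q$, the hypothesis says that $(w_\chi\xi(\chi))_\chi$ is such a relation.

Suppose the cosets with $w_\chi\ne0$ generate a group of rank $r'$. Restricted to these cosets, the rational vectors $(\xi(\chi))_\chi$ span a space of dimension $r'$. Extending scalars to $E_p$ and multiplying coordinates by the nonzero $w_\chi$ preserves this dimension. Hence $r'\le N/M$. ∎

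### A.7 Proof of Lemma 7

**Step 1: a fixed set of positions.** Fix a point of $U$, and evaluate all derivatives there. For an analytic function $a$, let

$$\mathcal H(a)=\big(\partial^2a/\partial q_i\partial k_j\big)_{i,j}\in\mathbb R^n\otimes\mathbb R^n.$$

Then $\mathcal H(q_ik_j)=\mathbf e_i\otimes\mathbf e_j$, where $\mathbf e_i$ is a standard basis vector. For scalar functions $y,y'$,

$$
\mathcal H(yy')=\nabla_qy\otimes\nabla_ky'+\nabla_qy'\otimes\nabla_ky+y\,\mathcal H(y')+y'\,\mathcal H(y). \tag{8}
$$

Let $\mathcal M$ be the real span of $\mathcal H(\Lambda)$ and of the matrices $\mathcal H(y)$, where $y$ ranges over the coordinates of all $Q_s^h$ and $K_s^h$. Then $\dim\mathcal M\le\operatorname{rk}\Lambda+2nP$.

For $S\subseteq[n]$, let $X_S$ be the span of the $q$-gradients of the coordinates of $Q_s^h,K_s^h$, over all $h$ and $s\in S$. Define $Y_S$ in the same way using $k$-gradients. Both have dimension at most $2P|S|$.

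Choose $I_S\subseteq[n]$ so that $\{\mathbf e_i:i\notin I_S\}$ is a basis of $\mathbb R^n/X_S$. Choose $J_S$ likewise for $Y_S$. Then $|I_S|,|J_S|\le2P|S|$.

If $S$ meets $S_{ij}$, some edge with an endpoint in $S$ has $a_e-q_ik_j\in\Lambda$. Applying (8) to the terms of its score gives

$$\mathbf e_i\otimes\mathbf e_j\in X_S\otimes\mathbb R^n+\mathbb R^n\otimes Y_S+\mathcal M.$$

Call $(i,j)$ *exceptional for $S$* if $S$ meets $S_{ij}$, $i\notin I_S$ and $j\notin J_S$. In $(\mathbb R^n/X_S)\otimes(\mathbb R^n/Y_S)$, the tensors $\mathbf e_i\otimes\mathbf e_j$ of the exceptional pairs are independent and lie in the image of $\mathcal M$. So each $S$ has at most $\dim\mathcal M$ exceptional pairs.

**Step 2: a random set of positions.** Include each position in $S$ independently with probability $p=1/(900P)$. Then $\mathbb E|I_S|\le n/450$. Call row $i$ *busy* if $\Pr(i\in I_S)\ge1/18$. At most $n/25$ rows are busy. Set $R_i=\emptyset$ for these rows, and for the others set

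$$R_i=\{s:\Pr(i\in I_S\mid s\in S)\ge1/3\}.$$

If $R_i$ had $r=300P$ distinct elements, inclusion–exclusion for the events $\{s\in S,\ i\in I_S\}$ would give

$$\Pr(i\in I_S)\ge\frac{rp}3-\frac{r^2p^2}2=\frac1{18}.$$

The row would then be busy. Hence $|R_i|<300P$. Define busy columns and the sets $C_j$ in the same way from $J_S$.

By Step 1, at most $3\dim\mathcal M/p=2700P\dim\mathcal M$ pairs are exceptional with probability greater than $p/3$. Discard them, together with the fewer than $n^2/10$ pairs in busy rows or columns.

Take a remaining pair and $s\in S_{ij}$. Conditioned on $s\in S$, either $i\in I_S$, or $j\in J_S$, or the pair is exceptional. The last event has conditional probability at most $1/3$. One of the other two therefore has conditional probability at least $1/3$, so $s\in R_i\cup C_j$. ∎

### A.8 Proof of Lemma 8

Put $g=\lfloor\sqrt n\rfloor$, and suppose the stated representation exists with $\ell<3g/8$. Identify positions with residues modulo $n$, and let

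$$I=u+\{0,1,\dots,g-1\},\qquad J=u'+g\cdot\{0,1,\dots,g-1\}$$

for independent uniform residues $u,u'$. The integers $gy-x$ with $0\le x,y<g$ are $g^2\le n$ consecutive integers. Thus the offsets $j-i$ on $I\times J$ are distinct modulo $n$, and hence distinct as integers.

For each $x,y$, the pair $(u+x,u'+gy)$ is uniform. So for some $u,u'$, the representation holds on a set $\mathcal G\subseteq I\times J$ of at least $3g^2/4$ pairs.

The vector $(c_{j-i})_{(i,j)\in\mathcal G}$ consists of distinct coordinates of $(c_\sigma)_\sigma$. It lies in the image of the map

$$\big((\mu_i)_{i\in I},(\nu_j)_{j\in J}\big)\longmapsto\big(\Phi_{ij}(\mu_i,\nu_j)\big)_{(i,j)\in\mathcal G}.$$

This map is smooth on an open subset of $\mathbb R^{2g\ell}$, and $2g\ell<|\mathcal G|$. Its image has measure zero. By Fubini's theorem, so does the corresponding set of vectors $(c_\sigma)_\sigma$.

There are only countably many choices of $\ell$, $I$, $J$, $\mathcal G$ and the expressions $\Phi_{ij}$, so the union of these sets has measure zero. The coordinatewise logarithm preserves null sets, which gives the claim for $b$. ∎
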